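\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\g}{g_\mu^\delta}
\numberwithin{equation}{section}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}

\title{Gradient-Free Learning of Supervised PageRank:\\ a Convergence Proof without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of the convergence theorem of Bogolubsky et al.\ for a random gradient-free method with inexact function values. The known proof passes to a smoothed objective and relies on Stokes' theorem. We work with the objective itself: each random direction is paired with its mirror image, and the one-dimensional mean value theorem is applied to the pair. This gives the convex and the strongly convex bounds with the original constants. We also recover the complexity bound for learning Supervised PageRank, assuming convexity only in the region where the algorithm may evaluate the loss.
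\end{abstract}

\section{Introduction}

PageRank~[12] ranks the vertices of a graph by the stationary distribution of a random walk. In its supervised version~[15], the walk depends on parameters, which are fitted to relevance judgments. The stationary distribution is computed iteratively, so the loss is known only approximately. Bogolubsky et al.~[2] proposed to minimize it by a random gradient-free method that tolerates such errors. Their main result, Theorem~1 of~[2], gives the rate of this method for smooth convex and strongly convex functions. Their Theorem~2 turns the rate into a count of arithmetic operations. A later version~[3] has a different feasible set and different constants; the statements considered here are those of~[2].

The difficult step is to show that a finite difference of length $\mu$ along a random unit vector $\xi\in\R^m$ leads, on average, towards the minimizer. Following Nesterov and Spokoiny~[11], the proof in~[2] introduces a second function, the average $f_\mu$ of $f$ over a ball of radius $\mu$. It uses the convexity of $f_\mu$, upper and lower bounds on $f_\mu-f$, and the identity
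\begin{equation}
\nabla f_\mu(x)=\frac m\mu\,\E\,[f(x+\mu\xi)\,\xi].
\label{stokes}
\end{equation}
This identity is quoted there without proof. It rests on Stokes' theorem, differentiation under the integral, and the ratio of the area of the sphere to the volume of the ball~[7]. The same route is taken in the survey~[8] and in recent work~[1,~5]. One can avoid it by regarding the finite difference as a directional derivative with an error (see~[6] and [8, Section~3.3]), but the result is weaker. The bias is then of order $\mu$ instead of $\mu^2$, and accuracy $\e$ requires function values with error $O(\e^2)$ instead of $O(\e^{3/2})$.

Our contribution is a proof that keeps the order $\mu^2$ and needs neither $f_\mu$ nor~\eqref{stokes}. We reflect $\xi$ in the hyperplane orthogonal to $x-x^*$, where $x^*$ is the minimizer. The two query points then lie on a line parallel to $x-x^*$. By the mean value theorem, the difference of the values at these points is a multiple of a derivative in exactly the direction we need, with no remainder. The oracle error is handled in the same line. The only expectation to be computed is $\E\la\xi,v\ra^2=\|v\|^2/m$, which the known proof also needs for its second-moment estimate.

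Several ingredients are not ours. The second-moment estimate and the recursion for the distance to $x^*$ follow~[2,~11], and are proved again below. Saha, Koren and Mansour~[13] use a reflection to find the mean of a sign-based estimator. Treating the gradient at a nearby point as an approximate subgradient is standard~[4,~14]. For exact function values, our inequality~\eqref{mean} also follows from~\eqref{stokes} and Theorem~3.1 of Lin, Zheng and Jordan~[9], and the factor $\sqrt m$ in its error term is known~[8]. What we have not seen elsewhere is the direct proof of~\eqref{mean} and the resulting removal of smoothing from the convergence theorem.

Sections~\ref{model} and~\ref{problem} recall the model and the learning problem. Section~\ref{method} states the main theorem, and Section~\ref{learn} applies the method to learning. All proofs are in the Appendix. A reader interested only in the main theorem needs just Sections~\ref{method}, \ref{pr:oracle} and~\ref{pr:main}.

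\section{Model description}
\label{model}

Let $Q$ be a finite set of queries. Each $q\in Q$ comes with a directed graph on $p_q$ vertices. A parameter vector $\vp\in\R^m$ determines a probability vector $\pi^0_q(\vp)$ on the vertices and a row-stochastic transition matrix $P_q(\vp)$. In~[2], they are obtained by normalizing weights of vertices and edges; their particular form plays no role here. The walk restarts from $\pi_q^0(\vp)$ with probability $\alpha\in(0,1)$ and otherwise moves according to $P_q(\vp)$. Its stationary distribution solves $\pi_q=\alpha\pi_q^0+(1-\alpha)P_q^T\pi_q$, that is,
\begin{equation}
\pi_q(\vp)=\alpha\sum_{i=0}^\infty(1-\alpha)^i\,[P_q^T(\vp)]^i\,\pi_q^0(\vp).
\label{series}
\end{equation}

\section{Learning problem statement}
\label{problem}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for the closed Euclidean ball with center $x$ and radius $\rho$, and $v_+$ for the coordinatewise positive part of $v$. The loss to be minimized is
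\begin{equation}
f(\vp)=\frac1{|Q|}\sum_{q\in Q}\|(A_q\pi_q(\vp)+b_q)_+\|^2.
\label{loss}
\end{equation}
Each row of $A_q\in\R^{r_q\times p_q}$ compares two judged vertices and has the two nonzero entries $1$ and $-1$. The vector $b_q$ consists of margins. Put
\[
p=\max_q p_q,\qquad r=\max_q r_q,\qquad b=\max_q\|b_q\|,\qquad K=4(2r+b\sqrt{2r}).
\]

The method of Nesterov and Nemirovski~[10] truncates and renormalizes~\eqref{series}:
\begin{equation}
\tilde\pi_q^N(\vp)=\frac{\alpha}{1-(1-\alpha)^{N+1}}\sum_{i=0}^N(1-\alpha)^i\,[P_q^T(\vp)]^i\,\pi_q^0(\vp).
\label{trunc}
\end{equation}
Let $\tilde f_N$ be the function~\eqref{loss} with $\tilde\pi_q^N$ in place of $\pi_q$. As in~[2], the cost is measured by the matrix--vector products alone. Each is charged $ps$ arithmetic operations, where $s$ is the largest number of nonzero entries in a column of any $P_q$. Thus one value of $\tilde f_N$ costs $ps|Q|N$ operations.

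\begin{Lm}
\label{lm:inner}
For every integer $N\ge0$, we have $|\tilde f_N(\vp)-f(\vp)|\le K(1-\alpha)^{N+1}$.
\end{Lm}

\section{Random gradient-free optimization methods}
\label{method}

In this section, $f:\R^m\to\R$ is an arbitrary convex function with $L$-Lipschitz gradient, so that
\begin{equation}
0\le f(x)-f(y)-\la\nabla f(y),x-y\ra\le\frac L2\|x-y\|^2\qquad\text{for all }x,y.
\label{smooth}
\end{equation}
It is called $\tau$-strongly convex, $\tau>0$, if the zero on the left can be replaced by $\frac\tau2\|x-y\|^2$. The oracle returns the values of a measurable function $f^\delta$ with $|f^\delta-f|\le\delta$. Given $\mu>0$, the method uses the vector
\[
\g(x)=\frac m\mu\bigl(f^\delta(x+\mu\xi)-f^\delta(x)\bigr)\xi,
\]
where $\xi$ is uniform on the unit sphere. By symmetry, $\E\la\xi,v\ra^2$ is the same for all unit vectors $v$, and its sum over an orthonormal basis is $1$. Hence
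\begin{equation}
\E\la\xi,v\ra^2=\frac{\|v\|^2}m\qquad\text{for all }v\in\R^m.
\label{iso}
\end{equation}

The first inequality of the next lemma replaces smoothing. Up to the oracle error, a lower bound on a directional derivative that holds throughout $B(x,\mu)$ also holds for the mean of $\g(x)$.

\begin{Lm}
\label{lm:oracle}
Let $x,z\in\R^m$ and $c\in\R$. Suppose that \eqref{smooth} holds on $B(x,\mu)$ and that $\la\nabla f(y),z\ra\ge c$ for all $y\in B(x,\mu)$. Then
\begin{align}
\E\la\g(x),z\ra&\ge c-\frac{\delta\sqrt m}{\mu}\|z\|,\label{mean}\\
\E\|\g(x)\|^2&\le4m\|\nabla f(x)\|^2+m^2L^2\mu^2+\frac{8m^2\delta^2}{\mu^2}.\label{second}
\end{align}
\end{Lm}

Algorithm~\ref{alg:gf} is the method of~[2]. We write $\Pi_X$ for the Euclidean projection onto $X$.

\begin{algorithm}[h!]
\caption{Gradient-type method}
\label{alg:gf}
\begin{algorithmic}
\STATE {\bfseries Input:} starting point $x_0$ and numbers $R,h,\mu>0$.
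\STATE Put $X=B(x_0,2R)$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a new independent direction $\xi_k$ and form $\g(x_k)$.
\STATE Put $x_{k+1}=\Pi_X\bigl(x_k-h\g(x_k)\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in the proof in~[2], the radius $R$ bounds the distance to a minimizer $x^*$ of $f$: $\|x_0-x^*\|\le R$. Denote $f^*=f(x^*)$, $\psi_k=\E f(x_k)$ and
\begin{equation}
\eta=\frac{\mu^2L(m+8)}8+\frac{8m\delta R}\mu+\frac{m\delta^2}{L\mu^2}.
\label{eta}
\end{equation}

\begin{Th}[{[2, Theorem 1]}]
\label{th:main}
Run Algorithm~\ref{alg:gf} with $h=\frac1{8mL}$. For every $M\ge0$,
\begin{equation}
\frac1{M+1}\sum_{k=0}^M(\psi_k-f^*)\le\frac{8mLR^2}{M+1}+\eta.
\label{rate}
\end{equation}
If $f$ is $\tau$-strongly convex, then, with $\delta_\mu=2\eta/\tau$,
\begin{equation}
\psi_M-f^*\le\frac L2\left(\delta_\mu+\Bigl(1-\frac\tau{16mL}\Bigr)^M(R^2-\delta_\mu)\right).
\label{ratesc}
\end{equation}
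\end{Th}

The proof also shows that both bounds remain true when the coefficient $8m$ in the middle term of~\eqref{eta} is reduced to $6\sqrt m$.

\section{Solving the learning problem}
\label{learn}

We return to the loss~\eqref{loss}. Algorithm~\ref{alg:learn} is the two-level method of~[2]. There, $M$ and $N$ are given as real numbers; we round them down. We assume $\delta\le K$, which only says that the prescribed number $N$ of inner steps is nonnegative.

\begin{algorithm}[h!]
\caption{Method for model learning}
\label{alg:learn}
\begin{algorithmic}
\STATE {\bfseries Input:} starting point $\vp_0$, numbers $L,R>0$, accuracy $\e>0$.
\STATE Put $M=\bigl\lfloor\frac{32mLR^2}{\e}\bigr\rfloor$, \ $\mu=\sqrt{\frac{2\e}{L(m+8)}}$, \ $\delta=\frac{\e\mu}{32mR}$, \ $N=\bigl\lfloor\frac1\alpha\ln\frac K\delta\bigr\rfloor$.
\STATE Make $M$ steps of Algorithm~\ref{alg:gf} from $\vp_0$ with $h=\frac1{8mL}$ and $f^\delta=\tilde f_N$.
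\STATE {\bfseries Output:} an iterate $\hat\vp_M\in\{\vp_0,\dots,\vp_M\}$ with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

The loss need not be convex. Theorem~2 of~[2] therefore assumes convexity in a vicinity of a local minimum, without specifying its size. We take this vicinity to be $U=B(\vp_0,2R+\mu)$, the set of points within distance $\mu$ of $X$. This is the region where the algorithm may call the oracle.

\begin{Th}[{[2, Theorem 2]}]
\label{th:learn}
Let $\vp^*$ be a local minimum point of the loss with $\|\vp_0-\vp^*\|\le R$. Suppose that $f$ is convex and has $L$-Lipschitz gradient on $U$. Then Algorithm~\ref{alg:learn} achieves $\E f(\hat\vp_M)-f(\vp^*)\le\e$, and its iterations cost at most
\begin{equation}
64\,mps|Q|\,\frac{LR^2}{\alpha\e}\,
\ln\left(4(2r+b\sqrt{2r})\,\frac{32mR\sqrt{L(m+8)}}{\e^{3/2}\sqrt2}\right)
\label{cost}
\end{equation}
arithmetic operations.
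\end{Th}

The output rule, taken from~[2], refers to exact values of $f$. We show that the accuracy $\e$ is also achieved if the best iterate is chosen by the values of $\tilde f_N$. This takes one more oracle call, at $\vp_M$. We do not treat the accelerated variant, which is announced in~[2] without proof.

\section{Conclusion}

The convergence theorem of~[2] does not require a smoothed objective. One reflection and the mean value theorem control the mean of the gradient-free oracle, including the effect of inexact values, and the rest is the usual analysis of projected gradient descent. Since the argument compares values of $f$ only along chords of the query sphere, it also applies to the locally convex loss of Supervised PageRank.

\subsubsection*{References}

{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] V.~Abronin, A.~Gasnikov, D.~Dvinskikh, {\it Gradient-free methods for stochastic convex optimization with stochastic functional constraints}, arXiv:2609.35946.

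[2] L.~Bogolubsky, P.~Dvurechensky, A.~Gasnikov, G.~Gusev, Yu.~Nesterov, A.~Raigorodskii, A.~Tikhonov, M.~Zhukovskii, {\it Learning Supervised PageRank with gradient-free optimization methods}, arXiv preprint, November 2014.

[3] L.~Bogolubsky, P.~Dvurechensky, A.~Gasnikov, G.~Gusev, Yu.~Nesterov, A.~Raigorodskii, A.~Tikhonov, M.~Zhukovskii, {\it Learning Supervised PageRank with gradient-based and gradient-free optimization methods}, arXiv:1603.00717.

[4] O.~Devolder, F.~Glineur, Yu.~Nesterov, {\it First-order methods of smooth convex optimization with inexact oracle}, Mathematical Programming, 2014, V.~146, P.~37--75.

[5] Y.~Dorn, O.~Osmanov, T.~Loginov, N.~Tupitsa, D.~Dvinskikh, A.~Gasnikov, {\it Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems}, arXiv:2610.15202.

[6] P.~Dvurechensky, E.~Gorbunov, A.~Gasnikov, {\it An accelerated directional derivative method for smooth stochastic convex optimization}, arXiv:1804.02394.

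[7] A.~D.~Flaxman, A.~T.~Kalai, H.~B.~McMahan, {\it Online convex optimization in the bandit setting: gradient descent without a gradient}, SODA'05.

[8] A.~Gasnikov, D.~Dvinskikh, P.~Dvurechensky, E.~Gorbunov, A.~Beznosikov, A.~Lobanov, {\it Randomized gradient-free methods in convex optimization}, arXiv:2211.13566.

[9] T.~Lin, Z.~Zheng, M.~I.~Jordan, {\it Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization}, arXiv:2209.05045.

[10] Yu.~Nesterov, A.~Nemirovski, {\it Finding the stationary states of Markov chains by iterative methods}, Applied Mathematics and Computation, 2015, V.~255, P.~58--65.

[11] Yu.~Nesterov, V.~Spokoiny, {\it Random gradient-free minimization of convex functions}, Foundations of Computational Mathematics, 2017, V.~17, P.~527--566. First version by Yu.~Nesterov, CORE Discussion Paper 2011/1.

[12] L.~Page, S.~Brin, R.~Motwani, T.~Winograd, {\it The PageRank citation ranking: Bringing order to the web}, Stanford University Technical Report, 1999.

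[13] A.~Saha, T.~Koren, Y.~Mansour, {\it Dueling convex optimization}, ICML'21.

[14] A.~Saha, T.~Koren, Y.~Mansour, {\it Dueling convex optimization with general preferences}, arXiv:2210.02562.

[15] M.~Zhukovskiy, G.~Gusev, P.~Serdyukov, {\it Supervised Nested PageRank}, CIKM'14.
\par}

\section{Appendix}

\subsection{Proof of Lemma \ref{lm:oracle}}
\label{pr:oracle}

Inequality~\eqref{mean} is trivial for $z=0$, so by scaling we may assume $\|z\|=1$. Put $t=\la\xi,z\ra$ and $\xi'=\xi-2tz$. The reflected vector $\xi'$ is also uniform on the sphere, and $\la\xi',z\ra=-t$. Averaging the expressions for $\E\la\g(x),z\ra$ in terms of $\xi$ and of $\xi'$, we get
\[
\E\la\g(x),z\ra=\frac m{2\mu}\,\E\Bigl[t\bigl(f^\delta(x+\mu\xi)-f^\delta(x+\mu\xi')\bigr)\Bigr].
\]
The two arguments differ by $2\mu tz$. By the mean value theorem, $f(x+\mu\xi)-f(x+\mu\xi')=2\mu t\la\nabla f(y),z\ra$ for some $y\in B(x,\mu)$. So, for every $\xi$, the quantity in square brackets is at least $2\mu ct^2-2\delta|t|$. By~\eqref{iso}, $\E t^2=1/m$ and hence $\E|t|\le1/\sqrt m$. This proves~\eqref{mean}.

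Next, \eqref{smooth} gives
\[
\frac1m\|\g(x)\|\le|\la\nabla f(x),\xi\ra|+\frac{L\mu}2+\frac{2\delta}\mu.
\]
Square this using $(a_1+a_2+a_3)^2\le4a_1^2+4a_2^2+2a_3^2$, and apply~\eqref{iso} to obtain~\eqref{second}.\qed

\subsection{Proof of Theorem \ref{th:main}}
\label{pr:main}

Condition on $x_k=x$ and put $z=x-x^*$, so that $\|z\|\le3R$. Let $c$ be as in Lemma~\ref{lm:oracle}. Since $x^*\in X$, we have $\|x_{k+1}-x^*\|\le\|z-h\g(x)\|$. Expanding the square, and using Lemma~\ref{lm:oracle} and $6\sqrt m\le8m$, we obtain
\begin{align}
8mL\bigl(\E\|x_{k+1}-x^*\|^2-\|z\|^2\bigr)
&\le-2\,\E\la\g(x),z\ra+\frac{\E\|\g(x)\|^2}{8mL}\notag\\
&\le-2c+\frac{\|\nabla f(x)\|^2}{2L}+\eta-L\mu^2.
\label{step}
\end{align}

To choose $c$, take $y\in B(x,\mu)$ and any point $w$. Subtracting the lower bound for $f(w)$ from the upper bound for $f(x)$, both given by~\eqref{smooth} at $y$, we get
\begin{equation}
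\la\nabla f(y),x-w\ra\ge f(x)-f(w)-\frac{L\mu^2}2.
\label{three}
\end{equation}
With $w=x^*$, this allows $c=f(x)-f^*-L\mu^2/2$. Also, by~\eqref{smooth},
\begin{equation}
\frac{\|\nabla f(x)\|^2}{2L}\le f(x)-f\Bigl(x-\frac1L\nabla f(x)\Bigr)\le f(x)-f^*.
\label{grad}
\end{equation}
So the right-hand side of~\eqref{step} is at most $\eta-(f(x)-f^*)$. Taking the full expectation and writing $\rho_k=\E\|x_k-x^*\|^2$, we arrive at
\begin{equation}
\psi_k-f^*\le8mL(\rho_k-\rho_{k+1})+\eta.
\label{rec}
\end{equation}
Since $\rho_0\le R^2$, summation over $k=0,\dots,M$ gives~\eqref{rate}.

If $f$ is $\tau$-strongly convex, then $\tau\le L$, and $\nabla f(x^*)=0$ implies $\frac\tau2\rho_k\le\psi_k-f^*\le\frac L2\rho_k$. The lower bound turns~\eqref{rec} into
\[
\rho_{k+1}-\delta_\mu\le\Bigl(1-\frac\tau{16mL}\Bigr)(\rho_k-\delta_\mu).
\]
Iterating and then applying the upper bound at $k=M$, we obtain~\eqref{ratesc}.\qed

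\subsection{Proof of Lemma \ref{lm:inner}}

The series~\eqref{series} is a convex combination of probability vectors, in which the terms with $i>N$ have total weight $\theta=(1-\alpha)^{N+1}$. Thus $\pi_q=(1-\theta)\tilde\pi_q^N+\theta\pi'$ for a probability vector $\pi'$. This gives $\|\pi_q-\tilde\pi_q^N\|_1\le2\theta$, the estimate of~[10].

The entries of $A_q$ lie in $[-1,1]$, so $\|A_qv\|\le\sqrt r\|v\|_1$. Hence the function $v\mapsto\|(A_qv+b_q)_+\|$ is $\sqrt r$-Lipschitz in the $1$-norm and is at most $\sqrt r+b$ on probability vectors. Its squares at $\pi_q$ and $\tilde\pi_q^N$ therefore differ by at most $2\theta\sqrt r\cdot2(\sqrt r+b)\le K\theta$. It remains to average over $q$.\qed

\subsection{Proof of Theorem \ref{th:learn}}

By Lemma~\ref{lm:inner}, the oracle error is at most $Ke^{-\alpha(N+1)}\le\delta$. The $M$ iterations cost $2Mps|Q|N$ operations, which does not exceed~\eqref{cost}. It remains to check the accuracy. We keep the notation of Section~\ref{pr:main}, with $x_k=\vp_k$ and $x^*=\vp^*$. Note that $\nabla f(x^*)=0$ and that \eqref{smooth} holds on $U$.

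Inequality~\eqref{step} is still valid, and so is~\eqref{three} for $w\in U$. Inequality~\eqref{grad} may involve a point outside $U$, so we avoid it by another choice of $w$. Put $v=\nabla f(x)$ and $w=x^*+v/(3L)$. Since $\|v\|\le L\|z\|\le3LR$, the point $w$ lies in $X$, and $f(w)\le f^*+\|v\|^2/(18L)$. For $y\in B(x,\mu)$, we have $\la\nabla f(y),v\ra\ge\|v\|^2-L\mu\|v\|$. As $z=(x-w)+v/(3L)$, inequality~\eqref{three} gives
\[
\la\nabla f(y),z\ra
\ge f(x)-f^*-\frac{L\mu^2}2+\frac{5\|v\|^2}{18L}-\frac{\mu\|v\|}3
\ge f(x)-f^*+\frac{\|v\|^2}{4L}-\frac{3L\mu^2}2,
\]
where the last step is $(\|v\|/6-L\mu)^2\ge0$. Take the right-hand side as $c$ in~\eqref{step}. The gradient terms cancel, and we get
\[
2(\psi_k-f^*)\le8mL(\rho_k-\rho_{k+1})+\eta+2L\mu^2.
\]

On $X$, we have $f-f^*\le\frac92LR^2$, so we may assume $\e\le\frac92LR^2$. The three terms of $\eta$ equal $\e/4$, $\e/4$ and $\e^2/(1024mLR^2)\le\e/4$. Moreover, $8mLR^2/(M+1)\le\e/4$ and $2L\mu^2\le4\e/9$. Averaging over $k=0,\dots,M$, we conclude that
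\[
\E f(\hat\vp_M)-f^*\le\frac1{M+1}\sum_{k=0}^M(\psi_k-f^*)\le\frac12\Bigl(\e+\frac{4\e}9\Bigr)=\frac{13}{18}\,\e .
\]
Finally, $\e\le\frac92LR^2$ implies $\mu\le R$ and $\delta\le\e/32$. Choosing the best iterate by $\tilde f_N$ instead of $f$ adds at most $2\delta\le\e/16$ to the error, and the total is still less than $\e$.\qed

\end{document}
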